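# Explicit Optimal Thrust Levels for Shallow Orbit Insertion

Claude

*Autonomous unpublished manuscript*

## Abstract

The fuel-optimal constant thrust level is studied for a planar single-burn orbit insertion in vacuum, with an altitude floor. The results are asymptotic. The stage is ignited at a suborbital velocity, a small relative height $\varepsilon^2$ below the target perigee, with a climb rate at most of order $\varepsilon$. Optimal thrust levels are then of order $1/\varepsilon$. For a launch from rest on a non-rotating body of radius $R$ to a circular orbit of small altitude $H$, the optimal thrust-to-weight ratio is asymptotic to an explicit multiple of $\sqrt{R/H}$. For an elliptic target, the positive roots of an explicit quadratic give locally optimal levels, provided that they are simple and that their trajectories clear the floor. There may be two such levels. Their costs differ by $O(\varepsilon^4)$, the one with the larger altitude variance is better, and the optimum can jump between them as the target apogee varies. Near each of these levels Cerf's closed-loop pitch law is suboptimal, by an amount of exact order $\varepsilon^6$.

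## 1. Introduction

Sizing the engine of a stage that burns only once involves a compromise. A weak engine spends fuel supporting the vehicle against gravity. A strong engine leaves little time to gain altitude, and spends fuel on steering.

Cerf [1] optimizes the constant thrust level together with the thrust direction. He proposes a closed-loop pitch law, which leaves two equations to be solved numerically for the thrust level and the burn duration. This raises several questions about the level itself. How does it depend on the mission? Is it unique? What is the optimal level when the closed-loop law cannot reach the orbit?

The closest analytical results are the following.

- Lawden [4] studied the intermediate-thrust arcs, along which the velocity costate has a constant modulus. The pitch law of [1] is a relation satisfied on such arcs.
- Robbins [5] and Pines [6] expanded a finite burn about an impulse. The leading loss is quadratic in the burn duration and depends on the rotation rate of the thrust.
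- Gonzalo and Bombardelli [7] derived approximate solutions for transfers between close circular orbits at a prescribed thrust.
- Cerf [2,3] applied his law to linear and bilevel thrust profiles. In [2] he estimated the gravity losses and observed numerically that different profiles give almost the same final mass.

To our knowledge none of these works gives a formula for the optimal level or proves its global optimality. The optimality of the closed-loop law cannot be taken for granted either. The step from Eq. (10) to Eq. (11) of [1] varies the thrust level on the end of the trajectory only, which a constant-thrust problem does not allow.

This paper answers the above questions for shallow insertions, in which the altitude to be gained is small compared with the orbit radius. Their ratio is 0.013 in the example of [1]. The proofs compare all thrust levels and all steering laws, and do not use the maximum principle. They rely on two classical tools. One is the matching of lower and upper bounds used in $\Gamma$-convergence [8]. The other is the Jacobi integral, used by Sweetser [9] to bound velocity impulses in the three-body problem.

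Section §2 derives a limit problem (Result 1) and solves it for a launch from rest (Result 2). It then carries the expansion to the sixth order for an elliptic target (Result 3). Section §3 evaluates the formulae and shows that the optimal level can be discontinuous (Result 4).

## 2. Problem Formulation and Analysis

This section states the Optimal Control Problem (OCP) and studies it as the altitude to be gained tends to zero.

### 2.1 Optimal Control Problem

The vehicle moves in a plane, in an inverse-square gravity field. The units are chosen so that the gravitational constant, the target perigee radius and the initial mass equal 1. The thrust level $T>0$ is constant and free.

The independent variable is the velocity impulse $s$ spent since ignition, and a prime denotes $d/ds$. The mass is $m=e^{-\kappa s}$, where $1/\kappa$ is the exhaust velocity. The value $\kappa=0$ stands for a constant acceleration. With $\lambda=1/T$ we have $dt/ds=\lambda m$. The radius $r$, the radial velocity $v_r$ and the angular momentum $h=rv_t$ satisfy

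$$r'=\lambda m v_r,\qquad v_r'=\lambda m\Big(\frac{h^2}{r^3}-\frac1{r^2}\Big)+u_r,\qquad h'=r\,u_t, \tag{1}$$

where $\vec u=(u_r,u_t)$ is the thrust direction. The initial state and the floor are

$$r(0)=1-\varepsilon^2,\qquad v_r(0)=\varepsilon w_0,\qquad v_t(0)=v_0,\qquad r(s)\ge r_-=1-k\varepsilon^2 . \tag{2}$$

The target orbit has perigee velocity $v_f$. Its orientation and the injection point are free. At the final impulse $s=S$ we thus require

$$h=v_f,\qquad v_r^2=\Big(1-\frac1r\Big)\Big[v_f^2\Big(1+\frac1r\Big)-2\Big]. \tag{3}$$

The OCP is to minimize $S$ over $T$ and $\vec u(\cdot)$. The following data are fixed while $\varepsilon\to0$:

$$\kappa\ge0,\qquad 0\le v_0<1\le v_f<\sqrt2,\qquad w_0\ge0,\qquad k\ge1 . \tag{4}$$

When $v_0=0$ we also assume $w_0=0$ and $k=1$, which is a launch from rest on the floor.

To ensure that minima are attained, we allow $|\vec u|\le1$ at an unchanged mass flow. Every comparison trajectory constructed below has $|\vec u|=1$. All the cost expansions therefore hold also for the infimum under the constraint $|\vec u|=1$.

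We write $S_0=v_f-v_0$, $v=v_0+s$ and $p=1+v$. The end values of $p$ are $p_0=1+v_0$ and $p_f=1+v_f$. The letters $c$ and $C$ denote positive constants independent of $\varepsilon$.

### 2.2 Limit Analysis

**Bounds on efficient trajectories.** Consider an admissible trajectory with $S\le S_0+C\varepsilon^2$. We first show that $\lambda=O(\varepsilon)$.

Let $\vec v$ be the velocity vector, $U=1/r_--1/r\ge0$ and $V=(|\vec v|^2+2U)^{1/2}$. The energy equation reads $(V^2)'=2\vec u\cdot\vec v$, so that $|V'|\le1$. Moreover $V(0)=v_0+O(\varepsilon^2)$ and $V(S)=v_f+O(\varepsilon^2)$. It follows that

$$\int_0^S(1-V')\,ds=O(\varepsilon^2),\qquad V=v+O(\varepsilon^2),\qquad S=S_0+O(\varepsilon^2).$$

Fix a compact interval $I\subset(0,1-v_0)$ of positive length. On $I$ we have

$$1-V'\ \ge\ \tfrac12\big|\vec u-\vec v/V\big|^2+U/V^2 . \tag{5}$$

Hence $\int_IU\,ds=O(\varepsilon^2)$, and $\vec u-\vec v/V=O(\varepsilon)$ in $L^2(I)$. The variable $x=v_r/V$ satisfies

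$$Vx'=\frac{\lambda m}{r}\Big(v_t^2-\frac1r\Big)+(u_r-x)+x(1-V'),\qquad U'=\frac{\lambda mV}{r^2}\,x . \tag{6}$$

On $I$ we have $U\le V^2/2<1/2$, so that $r<2$. We also have $v_t^2-1/r\le V^2-1\le-c$. Therefore

$$x(s_2)-x(s_1)\le-c\lambda(s_2-s_1)+C\varepsilon\qquad\text{for } s_1<s_2 \text{ in } I.$$

Suppose that $\lambda/\varepsilon$ exceeds a large constant. According to the sign of $x$ at the midpoint of $I$, either $x\ge c\lambda$ on the first quarter of $I$ or $x\le-c\lambda$ on the last quarter. On that quarter $U$ is nonnegative and monotone, with $|U'|\ge c\lambda^2$. Thus $c\lambda^2\le\int_IU\,ds=O(\varepsilon^2)$. In all cases $\lambda=O(\varepsilon)$, and Eq. (1) gives $r=1+O(\varepsilon)$ on $[0,S]$.

Now let $Q=\int_0^S(1-u_t)\,ds$. Since $u_r^2\le2(1-u_t)$, Eq. (1) gives $|v_r|\le C(\varepsilon+\sqrt Q)$ and then $|r-1|\le C\varepsilon(\varepsilon+\sqrt Q)$. Integrating the equation for $h$ yields

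$$S=S_0+\varepsilon^2v_0+\int_0^S\big[r(1-u_t)-(r-1)\big]ds . \tag{7}$$

Hence $Q\le C\varepsilon(\varepsilon+\sqrt Q)$, and we obtain

$$Q=O(\varepsilon^2),\qquad v_r=O(\varepsilon),\qquad r=1+O(\varepsilon^2),\qquad h=v+O(\varepsilon^2),\qquad c\varepsilon\le\lambda\le C\varepsilon . \tag{8}$$

The lower bound on $\lambda$ holds because the radius must increase by at least $\varepsilon^2$.

**Limit problem.** We introduce the scaled variables

$$T=\frac1{\varepsilon\tau},\qquad r=1+\varepsilon^2z,\qquad v_r=\varepsilon w,\qquad u_r=\varepsilon\Theta . \tag{9}$$

The limit of Eqs. (1,2), posed on $[0,S_0]$ with $\tau>0$ and $\Theta\in L^2$, is

$$z'=\tau mw,\qquad w'=\Theta-\tau m(1-v^2),\qquad z(0)=-1,\quad w(0)=w_0,\quad z\ge-k . \tag{10}$$

The limit of Eq. (3), at $s=S_0$, is

$$z=w=0\ \text{ if } v_f=1,\qquad\qquad w^2=2(v_f^2-1)z\ \text{ if } v_f>1 . \tag{11}$$

Define $A=w/p$, $B=\Theta-A$ and $g=(p-2)z-pA^2/2$, with $A_0=w_0/p_0$. Eq. (10) gives

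$$z'=\tau mpA,\qquad A'=\tau m(p-2)+\frac Bp,\qquad g'=z-\frac{A^2}2-AB . \tag{12}$$

Thus $\Theta^2/2-z=B^2/2-g'$. Eq. (11) implies $g(S_0)=0$, so that

$$v_0+\int_0^{S_0}\Big(\frac{\Theta^2}2-z\Big)ds=1-\frac{w_0^2}{2p_0}+J,\qquad J=\frac12\int_0^{S_0}B^2\,ds . \tag{13}$$

The limit problem is to minimize $J$ over $\tau$ and $\Theta$, subject to Eqs. (10,11).

**Lower bound.** Take a sequence $\varepsilon\to0$ and admissible trajectories with $S\le S_0+C\varepsilon^2$. By Eq. (8), $\Theta$ is bounded in $L^2$ and $(z,w)$ is bounded in $H^1$. Along a subsequence $\tau$ has a positive limit, $\Theta$ converges weakly and $(z,w)$ converges uniformly. The limit satisfies Eqs. (10,11). By Eq. (7) and $1-u_t\ge\varepsilon^2\Theta^2/2$, the lower limit of $(S-S_0)/\varepsilon^2$ is at least the quantity Eq. (13).

**Upper bound.** At fixed $\tau$, a solution of Eqs. (10,11) is determined by $z\in H^2$. Smooth solutions are dense, as the following two constructions show.

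- If $k>1$ or $w_0>0$, add a small positive multiple of $s^2$ to $z$. Then approximate it by a smooth function with the same initial data.
- If $k=1$ and $w_0=0$, extend $z$ by $-1$ for $s<0$, delay it slightly and mollify it.

Both constructions preserve the floor. The final data are restored by a small correction supported near $S_0$, where $z>-k$.

Take now a smooth solution and extend it smoothly beyond $S_0$. For $S$ near $S_0$, add $\chi(s)[c_1+c_2(s-S)]$ to $z$, where $\chi$ is a cutoff equal to 1 near $S_0$ and supported where $z>-k$. Choose $c_1,c_2$ so that $r=1+\varepsilon^2z$ and $v_r=\varepsilon z'/(\tau m)$ satisfy the second condition of Eq. (3) at $s=S$, keeping the final value of $z$ and the final sign of $w$. These coefficients are continuous in $S$ and tend to zero as $(\varepsilon,S)\to(0,S_0)$.

Define $u_r$ by the second equation of Eq. (1), and set $u_t=(1-u_r^2)^{1/2}$. The third equation is then a differential equation for $h$, along which $u_r=O(\varepsilon)$ and $h=v+O(\varepsilon^2)$. The intermediate value theorem provides $S=S_0+O(\varepsilon^2)$ with $h(S)=v_f$. This trajectory is admissible, and by Eq. (7) the ratio $(S-S_0)/\varepsilon^2$ tends to the quantity Eq. (13).

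**Existence.** For a fixed small $\varepsilon$, the upper bound shows that a minimizing sequence satisfies Eq. (8). The dynamics are affine in $\vec u$, which ranges over a disk. A subsequence therefore converges to a minimizer, uniformly for the state and weakly for the control. This is Filippov's argument [10]. The two bounds together give the first result.

**Result 1.** *Under the assumptions of §2.1, the limit problem has a minimum $J_*$. For small $\varepsilon$ the OCP has a minimum*

$$S_\varepsilon=v_f-v_0+\varepsilon^2\Big(1-\frac{w_0^2}{2(1+v_0)}+J_*\Big)+o(\varepsilon^2). \tag{14}$$

*For any admissible trajectories of cost $S_\varepsilon+o(\varepsilon^2)$, every sequence $\varepsilon\to0$ has a subsequence along which $(\tau,z,w)$ converges uniformly to a minimizer of the limit problem.*

The proof is unchanged if $\tau$ is prescribed. It is also unchanged if $v_f$ depends on $\varepsilon$ and tends to a limit in $(1,\sqrt2)$.

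### 2.3 Launch from Rest to a Circular Orbit

Here $v_0=w_0=0$ and $k=v_f=1$, so that $v=s\in[0,1]$. The endpoint conditions become $w(0)=w(1)=0$ and $\tau\int_0^1mw\,ds=1$. We use the functions

$$f=m(1-s^2),\qquad \rho=\int_s^1m\sigma\,d\sigma,\qquad Y=s\rho,\qquad X=(1-s)\int_0^sm\sigma\,d\sigma+s\int_s^1m(1-\sigma)\,d\sigma .$$

The functions $X$ and $Y$ vanish at both ends. Direct differentiation gives

$$X''=-m,\qquad sm-f'=\kappa m-Y'',\qquad Y'^2=m^2s^4+(s\rho^2)' .$$

Three constants appear, which depend only on $\kappa$:

$$\begin{aligned}
y&=\int_0^1mY\,ds=\frac12\Big(\int_0^1ms\,ds\Big)^2,\\
D&=\int_0^1(f^2-Y'^2)\,ds=\int_0^1m^2(1-2s^2)\,ds,\\
\Gamma&=\int_0^1X'^2ds=\frac1{\kappa^2}\Big(1-\frac{\tanh(\kappa/2)}{\kappa/2}\Big)\int_0^1m^2ds .
\end{aligned} \tag{15}$$

The last expression is the variance of $\int_0^sm\,d\sigma$ on $[0,1]$. It equals $1/12$ for $\kappa=0$.

We have $\Theta=w'+\tau f$ and $-\int z\,ds=\tau\int smw\,ds$. Integrating by parts in Eq. (13),

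$$\begin{aligned}
1+J&=\int_0^1\Big[\frac{w'^2}2+\tau w(sm-f')+\frac{\tau^2f^2}2\Big]ds\\
&=\kappa+\frac{\tau^2D}2+\frac12\int_0^1(w'+\tau Y')^2ds .
\end{aligned} \tag{16}$$

The endpoint conditions give $\int_0^1(w'+\tau Y')X'\,ds=1/\tau+\tau y$. The functions $m^2$ and $1-2s^2$ are nonincreasing, so Chebyshev's inequality gives $D\ge\frac13\int_0^1m^2ds>0$. We apply the Cauchy–Schwarz inequality and then minimize over $\tau$:

$$1+J\ \ge\ \kappa+\frac{\tau^2D}2+\frac{(1/\tau+\tau y)^2}{2\Gamma}\ \ge\ \Lambda,$$

$$K=(y^2+\Gamma D)^{1/4},\qquad \Lambda=\kappa+\frac{y+K^2}\Gamma . \tag{17}$$

Equality holds exactly when

$$\tau=1/K,\qquad w=\tau\big[(\Lambda-\kappa)X-Y\big]. \tag{18}$$

It remains to check that this trajectory respects the floor. From $\tanh x\ge x-x^3/3$ we get $\Gamma\le\frac1{12}\int_0^1m^2ds$. Hence $\Lambda-\kappa>\sqrt{D/\Gamma}\ge2$, and it suffices to prove $Y\le2X$.

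This inequality is linear in $m$, and a nonincreasing $m$ is a positive superposition of indicator functions of intervals $[0,a]$. For such an indicator, $Y(s)=0$ if $a\le s$. If $a\ge s$, then

$$\frac{2X-Y}{s}=s(1-s)+\int_s^a(2-3\sigma)\,d\sigma .$$

The right-hand side is concave in $a$. It equals $s(1-s)$ at $a=s$ and $(1-s)^2/2$ at $a=1$, so it is nonnegative. Thus $w>0$ on $(0,1)$, and Eq. (18) is the unique minimizer of the limit problem. Result 1 can now be written in physical units.

**Result 2.** *Consider a planar launch from rest on a non-rotating airless sphere of radius $R$ and surface gravity $g_R$. The target is a circular orbit of altitude $H$ and velocity $v_c$, and the trajectory may not pass below the surface. Let $H/R\to0$ with $\kappa=v_c/v_e$ fixed, where $v_e$ is the exhaust velocity. Every globally optimal constant thrust level and the minimum impulse satisfy*

$$\frac{T}{m_0g_R}=\big(K+o(1)\big)\sqrt{\frac RH},\qquad\Delta V=v_c\Big(1+\big(\Lambda+o(1)\big)\frac HR\Big), \tag{19}$$

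*with $K$ and $\Lambda$ given by Eqs. (15,17). For a constant acceleration, $K=\sqrt{5/24}$ and $\Lambda=4$.*

### 2.4 Elliptic Target

We now assume $v_0>0$ and $q=v_f-1>0$.

**Levels with zero limit cost.** The condition $J=0$ means $B=0$. Eq. (12) then defines one trajectory for each $\tau$, and Eq. (11) is equivalent to $g(S_0)=0$. Let

$$M=\int_0^sm\,d\sigma,\qquad M_1=\int_0^sM\,d\sigma,\qquad M_2=\int_0^sM^2d\sigma .$$

Along this trajectory,

$$A=A_0+\tau\big[(p-2)M-M_1\big],\qquad g=(p-2)\big(\tau^2M_2-1-A_0^2/2\big)-(\tau M_1-A_0)^2 .$$

Indeed both sides of the second formula have the second derivative $2\tau mA$, and they have the same initial value and slope. Denoting by $\mu_1,\mu_2$ the values of $M_1,M_2$ at $S_0$, the final condition is

$$G(\tau)=-\delta\tau^2+2A_0\mu_1\tau-\Big(q+\frac{p_fA_0^2}2\Big)=0,\qquad\delta=\mu_1^2-q\mu_2 . \tag{20}$$

The Cauchy–Schwarz inequality gives $\delta<(1-v_0)\mu_2$. The reduced discriminant is $q[A_0^2(\mu_2-\delta/2)-\delta]$. If $\delta<0$ there is exactly one positive root. If $\delta>0$ there are two positive roots when

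$$A_0^2>\frac{2\delta}{2\mu_2-\delta}, \tag{21}$$

and none when the opposite strict inequality holds.

A positive root is called *admissible* if its trajectory satisfies $z\ge-k$. It is called *regular* if it is simple and $z>-k$ on all of $[0,S_0]$. The limit problem does not distinguish between two admissible roots, so higher orders are needed.

**Rotating frame.** Consider the frame rotating at unit rate against the orbital motion. The velocity in this frame is $(v_r,v_t+r)=P(\sin\alpha,\cos\alpha)$. We set

$$\alpha=\varepsilon A,\qquad \vec u=(1-\eta)(\sin\alpha,\cos\alpha)+\varepsilon B(\cos\alpha,-\sin\alpha).$$

The constraint $|\vec u|\le1$ implies $\eta\ge\varepsilon^2B^2/2$. Eq. (1) becomes exactly

$$\begin{aligned}
z'&=\tau mP\,\frac{\sin\varepsilon A}\varepsilon,\\
A'&=\frac BP+\tau m\Big[\frac{P\cos\varepsilon A}r-2+\frac{(r-r^{-2})\cos\varepsilon A}P\Big],\\
P'&=1-\eta+\varepsilon\tau m(r-r^{-2})\sin\varepsilon A .
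\end{aligned} \tag{22}$$

These equations and their initial data are smooth in $\varepsilon^2$. For $\varepsilon=\eta=0$ they reduce to Eq. (12) with $P=p$, which justifies reusing the letters $A$ and $B$.

Let $\phi(r)=r^2+2/r-3=3\varepsilon^4z^2+O(\varepsilon^6)$. With $E$ the orbital energy, the Jacobi integral of this frame is

$$\Pi^2=P^2-\phi(r)=2E+2h+3 .$$

It satisfies $\Pi'=(1-\eta)P/\Pi$, and $\Pi=p_f$ on the target. The number $L_\varepsilon=p_f-\Pi(0)$ depends only on the mission, and

$$S=L_\varepsilon+\int_0^S\frac P\Pi\,\eta\,ds-\varepsilon^4\mathcal F,\qquad\mathcal F=\int_0^S\varepsilon^{-4}\Big(\frac P\Pi-1\Big)ds . \tag{23}$$

The integrand of $\mathcal F$ is smooth in $(z,P,\varepsilon^2)$. The limit of $\mathcal F$ is

$$F=\frac32\int_0^{S_0}\frac{z^2}{p^2}\,ds . \tag{24}$$

Once $\Pi(S)=p_f$, the remaining final condition $h=v_f$ reads

$$\mathcal G=\varepsilon^{-2}\Big[r\sqrt{p_f^2+\phi(r)}\,\cos\varepsilon A-r^2-v_f\Big]=0 .$$

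The function $\mathcal G$ is smooth in $(z,A,\varepsilon^2)$. At $\varepsilon=0$ it equals $qz-p_fA^2/2=g(S_0)$.

**Expansion near a root.** Let $\tau_i$ be a regular root, and let $F_i$ be the value of $F$ on its trajectory. Integrate Eq. (22) with $B=\eta=0$ until $\Pi=p_f$. By the implicit function theorem, $\mathcal G$ vanishes for some $\bar\tau=\tau_i+O(\varepsilon^2)$. This reference trajectory clears the floor, and its cost is

$$\bar S=L_\varepsilon-\varepsilon^4\bar{\mathcal F}=L_\varepsilon-\varepsilon^4F_i+O(\varepsilon^6). \tag{25}$$

Fix a small closed neighbourhood $\mathcal U_i$ of $\tau_i$. Consider any admissible trajectory with $\tau\in\mathcal U_i$ and $S\le L_\varepsilon+C\varepsilon^4$. By Eq. (8), $z$, $A$ and $\mathcal F$ are bounded and $P=p+O(\varepsilon^2)$. Define $\beta\ge0$ by $\int_0^S\eta\,ds=\varepsilon^2\beta^2$. Eq. (23) gives $\beta=O(\varepsilon)$ and $S-\bar S=O(\varepsilon^4)$. We also have $\|B\|^2\le2\beta^2$, where norms and inner products are those of $L^2(0,S)$.

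Set $\Delta\tau=\tau-\bar\tau$ and $d=\beta+|\Delta\tau|$. Continuing the smooth reference trajectory to $s=S$, or stopping it there, moves its endpoint by $O(\varepsilon^4)$. The inputs $B$ and $\eta$ enter Eq. (22) linearly, with $L^1$ norms $O(\beta)$ and $\varepsilon^2\beta^2$. By Gronwall's lemma the deviation from the reference is $O(d)$. It agrees with the solution of the linearization of Eq. (12) up to $O(d^2+\varepsilon^2d)$. Consequently

$$\begin{aligned}
0&=\partial_\tau G\,\Delta\tau+\langle\nabla_BG,B\rangle+O(d^2+\varepsilon^4),\\
\mathcal F-\bar{\mathcal F}&=\partial_\tau F\,\Delta\tau+\langle\nabla_BF,B\rangle+O(d^2+\varepsilon^4).
\end{aligned} \tag{26}$$

Here $G=g(S_0)$ and $F$ are viewed as functions of $(\tau,B)$ through Eq. (12) and are differentiated at $(\tau_i,0)$. Their gradients are smooth functions of $s$, continued beyond $S_0$ when needed.

The root is simple and $\mathcal U_i$ is small, so the first line gives $\Delta\tau=O(\beta+\varepsilon^4)$. Let

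$$b=\nabla_BF-\frac{\partial_\tau F}{\partial_\tau G}\,\nabla_BG .$$

Eliminating $\Delta\tau$ and substituting in Eq. (23),

$$S-\bar S=\varepsilon^2\beta^2-\varepsilon^4\langle b,B\rangle+O(\varepsilon^4\beta^2+\varepsilon^8). \tag{27}$$

If $S\le\bar S$, this forces $\beta=O(\varepsilon^2)$, and hence $\tau=\tau_i+O(\varepsilon^2)$. Completing the square then gives

$$S-\bar S\ \ge\ \frac{\varepsilon^2}2\|B-\varepsilon^2b\|^2-\frac{\varepsilon^6}2\|b\|^2+O(\varepsilon^8). \tag{28}$$

Eq. (28) is an equality for every admissible trajectory with $\tau\in\mathcal U_i$ whose thrust is a unit vector of pitch $\alpha+O(\varepsilon^3)$. In particular the steering $B=\varepsilon^2b$ reaches the target for some $\tau=\tau_i+O(\varepsilon^2)$, again by the implicit function theorem. The minimum over $\tau\in\mathcal U_i$ exists as in §2.2, and it equals

$$S_i=\bar S-\tfrac12\varepsilon^6\|b\|^2+O(\varepsilon^8). \tag{29}$$

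The coefficient $F_i$ has a simple meaning. Eq. (12) implies

$$\Big(\frac gp\Big)'=\frac{2z}{p^2}-\frac{AB}p . \tag{30}$$

Thus $\int_0^{S_0}z\,p^{-2}ds=-g(0)/(2p_0)$ at every root. Two roots have the same mean altitude for the weight $ds/p^2$. The one with the larger $F_i$ is the one with the larger altitude variance.

**Comparison with the closed-loop law.** Eq. (32) of [1] defines the pitch angle $\theta$. For small angles it is equivalent to

$$\tan\theta=\frac{v_r}{v_t+[r(1-3\sin^2\theta)]^{-1/2}} . \tag{31}$$

The denominator exceeds $v_t+r$ by $\frac32\varepsilon^2(A^2-z)+O(\varepsilon^4)$. The law is therefore a smooth feedback of the form

$$B=\varepsilon^2b^++O(\varepsilon^4),\qquad b^+=\frac{3A(z-A^2)}{2p}. \tag{32}$$

It reaches the target for some $\tau=\tau_i+O(\varepsilon^2)$. By Eqs. (28,29) its cost is $S_i+C_i\varepsilon^6+O(\varepsilon^8)$, where

$$C_i=\frac12\int_0^{S_0}(b-b^+)^2ds$$

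is evaluated on the limit trajectory.

We show that $C_i>0$. Let $\nu=p_f\,\partial_\tau F/\partial_\tau G$. By Eq. (30), $b$ is the gradient with respect to $B$ of $\int[(\frac32z^2-2\nu z)/p^2+\nu AB/p]\,ds$. Using Eq. (12),

$$pb=\nu A+\int_s^{S_0}\tau mp\,\Psi\,d\sigma,\qquad\Psi=\int_s^{S_0}\frac{3z-2\nu}{p^2}\,d\sigma . \tag{33}$$

Suppose that $b=b^+$. Differentiating $pb=pb^+$ and dividing by $\tau mp$ gives

$$\nu\Big(1-\frac2p\Big)-\Psi=\frac32\Big(1-\frac2p\Big)z-3\Big(1-\frac3p\Big)A^2 .$$

A second differentiation eliminates $\nu$ and $z$. With $(1-2/p)z'=AA'$, it leaves

$$p(4-p)(A^2)'=4A^2 .$$

This is a regular linear equation for $A^2$, since $0<p<4$. The trajectory crosses $p=2$, where $A'=0$ by Eq. (12). Hence $A^2$ vanishes there, and therefore everywhere. This contradicts $A'=\tau m(p-2)$.

Finally, $h$ increases under the closed-loop law, and for bounded $\tau$ its trajectories converge to solutions of Eq. (12) with $B=0$. Any positive limit of values of $\tau$ that reach the target above the floor is thus an admissible root. Together with Result 1, this gives the following statement.

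**Result 3.** *Assume Eq. (4) with $v_0>0$ and $v_f>1$. Suppose that Eq. (20) has an admissible root and that all its admissible roots $\tau_i$ are regular. For small $\varepsilon$ the following properties hold.*

- *Each $\tau_i$ yields a locally optimal thrust level $T_i=(1+O(\varepsilon^2))/(\varepsilon\tau_i)$, optimal over all steering laws and all $\tau\in\mathcal U_i$. Its cost is $S_i=L_\varepsilon-\varepsilon^4F_i+O(\varepsilon^6)$.*
- *Any other fixed value of $\tau$ costs more by at least $c\,\varepsilon^2$, with $c$ depending on $\tau$.*
- *Every globally optimal level is such a $T_i$. If there are two admissible roots and $F_1\ne F_2$, it corresponds to the larger $F_i$.*
- *The closed-loop method of [1] has a solution with thrust level $T_i(1+O(\varepsilon^2))$ and cost $S_i+C_i\varepsilon^6+O(\varepsilon^8)$, where $C_i>0$.*

*If instead Eq. (20) has no admissible root, then $J_*>0$. For small $\varepsilon$ the closed-loop method then has no solution above the floor with $\tau$ in a given compact subset of $(0,\infty)$.*

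### 2.5 Solution Method

For a launch from rest to a circular orbit, the thrust level is read from Eq. (19). For an elliptic target one solves Eq. (20), checks the floor along Eq. (12) with $B=0$, and compares the integrals Eq. (24). No initial guess is required.

The other cases reduce to a problem in at most two variables when the floor is inactive. Let $N(s)=\int_s^{S_0}mp\,d\sigma$. By Eq. (12), reaching a final point $(z_f,A_f)$ amounts to

$$\begin{aligned}
\int_0^{S_0}\frac Bp\,ds&=d_1=A_f-A_0-\tau\int_0^{S_0}m(p-2)\,ds,\\
\int_0^{S_0}\frac{NB}p\,ds&=d_2=\frac{1+z_f}\tau-N(0)A_0-\tau\int_0^{S_0}Nm(p-2)\,ds .
\end{aligned} \tag{34}$$

The least $J$ under these two constraints is $\frac12(d_1,d_2)W^{-1}(d_1,d_2)^T$, where $W$ is the Gram matrix of $1/p$ and $N/p$. This rational function is minimized over $\tau$ and over the final points allowed by Eq. (11). A minimizer whose trajectory respects the floor solves the limit problem.

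## 3. Application

The formulae are first evaluated on two missions. The dependence of the optimal level on the target orbit is then examined.

### 3.1 Illustrative Examples

Table 1 gives the constants of Result 2. A chemical engine on the Moon has $\kappa$ close to 0.5.

| $\kappa=v_c/v_e$ | 0 | 0.5 | 1 | 2 |
|---|---|---|---|---|
| Thrust constant $K$ | 0.456 | 0.377 | 0.317 | 0.234 |
| Impulse constant $\Lambda$ | 4 | 4.53 | 5.13 | 6.51 |

Table 1: Launch from rest to a low circular orbit

The second mission is that of [1]. A 40000 kg stage with an exhaust velocity of 3432.3 m/s is ignited at an altitude of 164.5 km, with a velocity of 4909.8 m/s and a flight path angle of 19.84 deg. It targets a 250 km by 36000 km geostationary transfer orbit (GTO). The scaled data are

$$\varepsilon=0.1136,\qquad v_0=0.5955,\qquad A_0=1.186,\qquad v_f=1.3151,\qquad\kappa=2.259 .$$

Eq. (20) becomes $0.01230\,\tau^2-0.3821\,\tau+1.943=0$. Its roots are close to $24.7$ and $6.4$. Table 2 compares the predictions with the numerical solution of [1].

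| Variable | Unit | Solution of [1] | Lower level | Higher level |
|---|---|---|---|---|
| Thrust level | kN | 131.3 | 130 | 499 |
| Burn duration | s | 839 | 850 | 221 |
| Velocity impulse | m/s | 5568 | 5568 | 5568 |
| Weighted mean altitude | km | – | 349 | 349 |
| Weighted altitude standard deviation | km | – | about 70 | about 90 |

Table 2: Predicted thrust levels for the GTO mission

The lower level reproduces the published one within 2%. The higher level lies outside the range of 100 kN to 230 kN scanned in [1]. It has the larger altitude variance, so the fourth-order term favours it, by less than 0.2 m/s. Two engines differing by a factor of almost four are thus predicted to need practically the same fuel.

These figures are evaluations of asymptotic formulae. The remainders have not been bounded at $\varepsilon=0.1136$, so the second level and its ranking are predictions for this particular mission.

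### 3.2 Sensitivity to the Target Orbit

We now show that either root can be the better one. Fix $\kappa\ge0$ and $A_0=2$, and let $q$ vary.

At $q=0$ we have $\delta=\mu_1^2>0$. For $v_0=1$ and $q=0.3$, the Cauchy–Schwarz inequality gives $\delta<0$. We can therefore fix $v_0<1$ so close to 1 that $\delta$ has a first zero $q_c\in(0,0.3)$. On $(0,q_c)$ we have $0<\delta<\mu_2$, so Eq. (21) holds. There are thus two simple positive roots $\tau_1<\tau_2$.

As $q\to q_c$, the root $\tau_1$ stays bounded and $\tau_2\to\infty$. The altitude $z$ is a quadratic polynomial in $\tau$ whose leading coefficient is not identically zero in $s$. Hence $F_2\to\infty$, and the lower thrust is better.

As $q\to0$, both roots tend to the double root $\tau_0=A_0/\mu_1$. Consider the trajectory with $q=0$ and $\tau=\tau_0$. Along it $A$ decreases from $A_0$ to 0, so that $z$ increases. The function $\partial_\tau z$ vanishes at $s=0$, and its derivative $mp(2A-A_0)$ is first positive and then negative. Its integral against $ds/p^2$ is zero, by Eq. (30) and $\partial_\tau G=0$. It therefore changes sign exactly once, from positive to negative, at some $s_1$. It follows that

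$$\partial_\tau F=3\int_0^{S_0}\big(z-z(s_1)\big)\,\partial_\tau z\,\frac{ds}{p^2}<0 . \tag{35}$$

By continuity $F_1>F_2$ for small $q$, and the higher thrust is better.

Choose a compact interval of $q$ in $(0,q_c)$ with $F_1>F_2$ at its left end and $F_2>F_1$ at its right end. Take $k$ large enough for both roots to be regular throughout. By Result 1 with $v_f$ depending on $\varepsilon$, the distance from any optimal $\tau$ to $\{\tau_1(q),\tau_2(q)\}$ tends to zero uniformly on this interval. By Result 3, the optimal $\tau$ is near $\tau_1$ at the left end and near $\tau_2$ at the right end. The two roots remain a positive distance apart, which proves the last result.

**Result 4.** *For every $\kappa\ge0$ there are data $v_0,w_0,k$ and an interval of target apogees on which, for all small $\varepsilon$, no choice of globally optimal thrust level depends continuously on the apogee.*

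A continuation on the target orbit can therefore follow a local optimum and lose the global one.

## 4. Conclusion

The optimal constant thrust level has been determined to leading order for shallow planar insertions above an altitude floor. It varies as the inverse square root of the altitude to be gained, when the initial climb rate is scaled as in Eq. (2). Its coefficient solves a limit problem whose dynamics are linear and whose cost is quadratic at each thrust level.

For a launch from rest to a circular orbit, the coefficient is unique and explicit for every exhaust velocity. For an elliptic target it is a root of a quadratic, whenever that quadratic has admissible roots. Two regular roots give two local optima with the same cost up to the fourth order, where the altitude variance ranks them if it differs. Near each regular root, the closed-loop method of [1] finds the locally optimal level with a relative error $O(\varepsilon^2)$ and has a strictly positive cost excess of order $\varepsilon^6$.

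Explicit bounds on the remainders have not been derived. They would be needed to certify the ranking of the two levels for a given mission.

**References**

[1] Cerf, M., "Optimal Thrust Level for Orbit Insertion", arXiv:1604.04224, 2016.

[2] Cerf, M., "Why do launch trajectories end downwards", arXiv:1706.01044, 2017.

[3] Cerf, M., "Space Trajectories. Orbit Injection at Optimum Thrust Level", *Techniques de l'Ingénieur*, TRP4063, 2023.

[4] Lawden, D.F., *Optimal Trajectories for Space Navigation*, Butterworths, 1963.

[5] Robbins, H.M., "An analytical study of the impulsive approximation", *AIAA Journal*, Vol. 4 (8), 1966.

[6] Pines, S., "Asymptotic expansion of an impulse for an optimal finite burn", NASA CR-130243, 1972.

[7] Gonzalo, J.L., Bombardelli, C., "Optimal constant-thrust radius change in circular orbit", *Journal of Guidance, Control, and Dynamics*, Vol. 42 (8), pp. 1693–1708, 2019.

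[8] Braides, A., *Γ-convergence for Beginners*, Oxford University Press, 2002.

[9] Sweetser, T.H., "An estimate of the global minimum DV needed for Earth-Moon transfer", AAS/AIAA Spaceflight Mechanics Meeting, 1991.

[10] Cesari, L., *Optimization: Theory and Applications*, Springer, 1983.

**Acronyms**

| | |
|---|---|
| OCP | Optimal Control Problem |
| GTO | Geostationary Transfer Orbit |
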